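# Boundary Singularities and the Limits of a Strictly Feasible Method for Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow's strictly feasible Newton-type method is meant for mixed complementarity problems whose mapping $F$ is undefined on the boundary of the box. Its convergence theory, however, needs $F$ to be smooth at the accumulation points. We determine how far this requirement can be dropped. On a suitably scaled, strongly convex Cobb–Douglas program in two variables, the method converges to a nonsolution from an open set of starting points, and an inactive upper bound is responsible. For strongly monotone $F$ that is continuously differentiable in the interior, the critical growth is logarithmic in the distance to the boundary. The residual always tends to zero if $\|F\|=o(\ln(1/\mathrm{dist}))$, and for every choice of parameters there are a problem with $\|F\|=O(\ln(1/\mathrm{dist}))$ and a starting point for which it does not. The growth condition is unnecessary if no variable has two finite bounds, or if the equations of these variables are reweighted.

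**Key Words.** Mixed complementarity problems, strictly feasible methods, boundary singularities, global convergence, counterexamples.

## 1 Introduction

Consider a box $[l,u]\subseteq\mathbb R^n$ with $-\infty\le l_i<u_i\le+\infty$. The *mixed complementarity problem* (MCP) for a mapping $F$ asks for a point $x\in[l,u]$ such that
$$F_i(x)>0\Longrightarrow x_i=l_i,\qquad F_i(x)<0\Longrightarrow x_i=u_i\qquad(i=1,\dots,n).$$
In many models $F$ contains logarithms or fractional powers and is singular on the boundary. For this reason Kanzow [11] proposed a Newton-type method, applied to a reformulation $\Phi(x)=0$, whose iterates stay in the open box $(l,u)$. By [11, Theorem 4.2], its accumulation points solve the MCP under a $P_0$-condition on the Jacobian.

That theorem needs $F$ to be smooth around each accumulation point. The requirement is regarded as harmless in [11], but it restricts the outcome of the iteration rather than the data. We ask what remains true under the following standing assumption alone:

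*$F$ is continuously differentiable on $(l,u)$.*

We say that the method *succeeds* if $\Phi(x^k)\to0$. It *jams* if $x^k$ converges to a boundary point while $\|\Phi(x^k)\|$ stays bounded away from zero. Let $\mathrm{dist}(x):=\min_i\min\{1,x_i-l_i,u_i-x_i\}$. Our results are the following.

1. **The method jams on a simple convex program.** With the parameters used in [11], it jams from an open set of starting points on
$$\min\ \tfrac16\Big(\tfrac12x_1^2+\tfrac12(x_2-1)^2-x_1^{1/3}x_2^{2/3}\Big)\quad\text{subject to}\quad 0\le x_1\le1,\ x_2\ge0.$$
If the inactive bound $x_1\le1$ is deleted, it finds the minimizer from every starting point (Theorem 5.2). On another strongly monotone problem it jams from a whole half-strip (Theorem 5.3).

2. **Logarithmic growth is critical.** For strongly monotone $F$, the method succeeds if $\|F\|=o(\ln(1/\mathrm{dist}))$ on bounded sets (Theorem 4.2). Here $o$ cannot be replaced by $O$, even for gradient mappings (Theorem 5.5).

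3. **Doubly bounded variables are the obstacle.** Without them, the method succeeds for every strongly monotone $F$ (Theorem 4.1), although $P$-matrix Jacobians do not suffice (Theorem 5.3). No globally Lipschitz replacement of the equation for a doubly bounded variable helps, provided it is smooth in the interior and monotone in $F_i$ (Theorem 5.6). A simple unbounded weight does (Theorem 4.1).

The examples may depend on the parameters of the method, and those of Theorems 5.5 and 5.6 are built for one starting point. The negative results concern this method and the stated variants, not all methods.

The closest convergence results are [11] and those for the feasible methods in [7, 14, 16], which also assume smoothness up to the boundary. Monotone mappings that are singular on the boundary occur in interior-point theory [1, 9], which does not use $\Phi$. The best known failure of an interior Newton iteration is due to Wächter and Biegler [17]. Their problem is smooth and nonconvex, and the bounds choke the steps. In our examples, by contrast, the stepsizes have an infinite sum. Asl and Overton [2] show that gradient steps can fail at a kink of a convex function, and Papadopoulos and Hintermüller [13] analyze the slow convergence of active set strategies. We know of no earlier counterexample or growth threshold for the present setting.

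Sections 2 and 3 collect some estimates and recall the algorithm. Section 4 contains the positive results and Section 5 the counterexamples. Section 6 closes with some remarks.

Norms are Euclidean. The letters $C$ and $\kappa$ denote positive constants that may change from line to line, and $a\asymp b$ means $\kappa b\le a\le Cb$. The projection onto $[l,u]$ is $[\,\cdot\,]_+$. We call $F$ monotone with modulus $\mu\ge0$ if $(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2$ on $(l,u)$, and strongly monotone if $\mu>0$.

## 2 Preliminaries

Let $h(a,b):=a+b-\sqrt{a^2+b^2}$ be the negative of the Fischer–Burmeister function [8]. It is concave and globally Lipschitz. Let $I_l$, $I_u$, $I_{lu}$ and $I_f$ contain the indices with only a lower bound, only an upper bound, both bounds and no bound. Following [4, 11], put $\Phi_i(x):=-h_i(x_i,F_i(x))$ and $\Psi:=\frac12\|\Phi\|^2$, where
$$h_i(a,b):=\begin{cases}h(a-l_i,b)&i\in I_l,\\ -h(u_i-a,-b)&i\in I_u,\\ h\big(a-l_i,-h(u_i-a,-b)\big)&i\in I_{lu},\\ b&i\in I_f.\end{cases}$$
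For $a\in(l_i,u_i)$ these functions are smooth, so $\Phi$ is continuously differentiable on $(l,u)$. Write $A_i:=\partial_ah_i$ and $B_i:=\partial_bh_i$. Let $r_i(a,b)\in(0,\infty]$ equal $a-l_i$ if $b\ge0$ and $u_i-a$ if $b<0$.

Estimates like part (a) of the next lemma go back to Tseng [15].

**Lemma 2.1** *Let $a\in(l_i,u_i)$ and $b\in\mathbb R$.*

(a) *$h_i$ has the sign of $b$, and $\frac12\min\{r_i,|b|\}\le|h_i|\le2\min\{r_i,|b|\}$.*

(b) *$0\le A_i\le3$, $\ 0<B_i\le2$ and $A_i+B_i\ge\frac14$.*

(c) *$B_i\ge h_i^2/(40(1+b^2))$. If $i\in I_{lu}$ and $b\ne0$, then $B_i\le2r_i^2/b^2$.*

(d) *If $i\notin I_f$, then $A_i\ge\kappa h_i^2$ on each bounded set of pairs $(a,b)$.*

**Proof.** For $a>0$ and $R:=\sqrt{a^2+b^2}$ we have $\partial_ah=b^2/(R(R+a))\le1$, $\ \partial_bh=1-b/R$ and $\partial_ah+\partial_bh\ge\frac12$. Moreover,
$$\begin{aligned}&\tfrac12\min\{a,b\}\le h\le\min\{a,b\},&&\frac{a^2}{2R^2}\le\partial_bh\le\frac{a^2}{R^2}&&\text{if }b\ge0,\\ &|b|\le-h\le2|b|,&&1\le\partial_bh\le2&&\text{if }b\le0.\end{aligned}\tag{1}$$
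For $i\in I_{lu}$, one of the two nested copies of $h$ falls under each line of (1). This and the chain rule give (a), (b), (d), the upper bound in (c), and
$$B_i\ge\frac1{2+8b^2/r_i^2}.$$
If $r_i\ge|b|$, then $B_i\ge\frac1{10}$ and $h_i^2\le4b^2$. Otherwise $B_i\ge r_i^2/(10b^2)$ and $h_i^2\le4r_i^2$. This proves (c). □

From now on, $h_i,A_i,B_i$ are evaluated at $(x_i,F_i(x))$. With $w_i:=A_ih_i$ and $v_i:=B_ih_i$, we have
$$\nabla\Psi(x)=w+F'(x)^Tv.\tag{2}$$
For a fixed $\gamma>0$, define
$$s_G(x):=[x-\gamma\nabla\Psi(x)]_+-x,\qquad\Delta(x):=-\nabla\Psi(x)^Ts_G(x).$$
The next estimate involves no bound on $F'$.

**Lemma 2.2** *If $F$ is monotone with modulus $\mu$, then*
$$\sum_iA_iB_ih_i^2+\mu\|v\|^2\le4\Delta(x)+\|v\|\sqrt{\Delta(x)/\gamma}\tag{3}$$
*on $(l,u)$. If $\mu>0$, then*
$$\sum_i\frac{h_i^4}{1+F_i(x)^2}\le C\Delta(x).\tag{4}$$

**Proof.** Put $g:=\nabla\Psi(x)$. By (2), the left-hand side of (3) is at most $v^Tg$. We have $\Delta=\sum_i\Delta_i$ with
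$$\Delta_i=|g_i|\min\{\gamma|g_i|,r_i(x_i,g_i)\}.$$
If $v_ig_i>0$, then $g_i$ has the sign of $F_i(x)$, so $|v_i|\le4r_i(x_i,g_i)$ by Lemma 2.1. Hence $v_ig_i\le4\Delta_i+|v_i|\sqrt{\Delta_i/\gamma}$ for all $i$, and (3) follows.

If $\mu>0$, then (3) and Young's inequality give $\sum_i(A_i+\frac\mu2B_i)B_ih_i^2\le C\Delta$. Now apply Lemma 2.1 (b) and (c). □

Under moderate growth, a component of a monotone mapping can blow up only near one of its own bounds.

**Lemma 2.3** *Let $F$ be monotone with $\|F(x)\|=O(\mathrm{dist}(x)^{-1/4})$ on bounded sets. Then, on each bounded subset of $(l,u)$,*
$$-\frac C{\min\{1,x_i-l_i\}}\le F_i(x)\le\frac C{\min\{1,u_i-x_i\}}.$$

**Proof.** By symmetry it suffices to prove the lower bound. Put $r:=\min\{1,x_i-l_i\}$, and fix $j_0\ge0$ such that $2^{-j_0}$ is less than half of every side length of the box. For $j\ge j_0$, let $y^j$ be the projection of $x$ onto the box whose finite bounds have been moved inwards by $2^{-j}$. With the $i$th unit vector $e_i$, set
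$$z^j:=y^j-\tfrac r4\,2^{-j/2}e_i.$$
Since $y^j_i-l_i\ge\max\{2^{-j},r/2\}$, we have $\mathrm{dist}(z^j)\ge2^{-j-1}$ and thus $\|F(z^j)\|\le C2^{j/4}$. Furthermore,
$$z^{j+1}-z^j=\tfrac r4(1-2^{-1/2})2^{-j/2}e_i+O(2^{-j}).$$
Monotonicity therefore yields $F_i(z^{j+1})-F_i(z^j)\ge-C2^{-j/4}/r$. Sum over $j\ge j_0$ and use $z^j\to x$. □

## 3 Algorithm

We restate the method from [11]. Its parameters are $\beta,\sigma,\tau,\omega\in(0,1)$, $p_1>1$ and $\gamma,\rho,p_2,c,\delta>0$, subject to $\delta<\frac12\min_i(u_i-l_i)$.

**Algorithm 3.1** Choose $x^0\in(l,u)$. For $k=0,1,\dots$:

(S.1) Stop if $\nabla\Psi(x^k)=0$.

(S.2) Call $i$ active if $x_i^k$ is within $\delta_k:=\min\{\delta,c\sqrt{\|\Phi(x^k)\|}\}$ of a bound.

(S.3) For active $i$, let $x_i^k+d_i^k$ be that bound. Determine the other components of $d^k$ from the equations $(\Phi(x^k)+\Phi'(x^k)d^k)_i=0$ for inactive $i$. Put $\tau_k:=\max\{\tau,1-\|\Phi(x^k)\|\}$. If the equations have no solution, go to (S.6).

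(S.4) If $y:=x^k+\tau_kd^k\in(l,u)$ and $\|\Phi(y)\|\le\omega\|\Phi(x^k)\|$, put $s^k:=d^k$, $t_k:=\tau_k$ and go to (S.8).

(S.5) Put $s^k:=[x^k+d^k]_+-x^k$. Go to (S.7) if
$$-\nabla\Psi(x^k)^Ts^k\ge\rho\max\{\|s^k\|^{p_1},\|\Phi(x^k)\|^{p_2}\}.\tag{5}$$

(S.6) Put $s^k:=s_G(x^k)$.

(S.7) Let $t_k$ be the largest $t\in\{\tau_k,\tau_k\beta,\tau_k\beta^2,\dots\}$ with
$$\Psi(x^k+ts^k)\le\Psi(x^k)+\sigma t\nabla\Psi(x^k)^Ts^k.$$

(S.8) Put $x^{k+1}:=x^k+t_ks^k$.

The iterates are strictly feasible, and $\Psi(x^k)$ decreases strictly to a limit $\Psi_\infty$. An iteration using (S.6) is a *gradient step*, and all others are *Newton steps*. Let $G$ be the set of gradient steps and
$$T_k:=\sum_{j\in G,\ j<k}t_j.$$

**Lemma 3.2** *Suppose that $\{x^k\}$ is infinite and bounded and that $\Psi_\infty>0$. Then:*

(a) *$\sum_{k\notin G}t_k<\infty$ and $\mathrm{dist}(x^k)\ge\kappa\exp(-CT_k)$.*

(b) *If $\{T_k\}$ is bounded, then every accumulation point lies in $(l,u)$ and is a zero of $\nabla\Psi$.*

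(c) *$\liminf_k\Delta(x^k)=0$.*

**Proof.** (a) The test in (S.4) holds only finitely often. A step satisfying (5) decreases $\Psi$ by at least $\kappa t_k$, which proves the first claim. For large $k$, the point $x^k+s^k$ is feasible, so $\mathrm{dist}(x^{k+1})\ge(1-t_k)\,\mathrm{dist}(x^k)$ by concavity. Since $\sup_k\tau_k<1$, we have $1-t_k\ge e^{-Ct_k}$.

(b) By (a), the iterates stay in a compact subset of $(l,u)$, and $t_k\to0$. The directions are bounded, by (5) or by $\|s_G\|\le\gamma\|\nabla\Psi\|$. For large $k$ the stepsize $t_k/\beta$ was rejected, so the mean value theorem gives $\nabla\Psi(x^k)^Ts^k\to0$. Hence (5) eventually fails and $\Delta(x^k)\to0$. An interior zero of $\Delta$ is a zero of $\nabla\Psi$.

(c) For bounded $\{T_k\}$ this was just shown. Otherwise it follows from $\sigma\sum_{k\in G}t_k\Delta(x^k)\le\Psi(x^0)$. □

## 4 Convergence Properties

Under the hypotheses of this section, Lemmas 2.1 and 2.2 show that the algorithm can stop only at a solution. We therefore consider infinite sequences.

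We also treat a *weighted variant*, in which $\Phi_i$ is multiplied by $\sqrt{1+F_i(x)^2}$ for $i\in I_{lu}$. The weight has a similar purpose to the penalty term in [6]. Bounding $F$ by testing monotonicity against an interior point, as we do next, is a standard device; compare [9].

**Theorem 4.1** *Suppose that $I_{lu}=\emptyset$ or that the weighted variant is used.*

(a) *If $F$ is strongly monotone, then the method succeeds and $\{x^k\}$ converges. If the MCP has a solution in $(l,u)$, this solution is the limit.*

(b) *If $F$ is monotone, $I_f=\emptyset$ and $\{x^k\}$ is bounded, then the method succeeds.*

**Proof.** Let $R:=2\|\Phi(x^0)\|$. By Lemma 2.1 (a), all iterates satisfy $\min\{r_i,|F_i|\}\le R$, and weighted indices even satisfy $|F_i|\min\{r_i,|F_i|\}\le R$. Let $z_i$ be $l_i+R+1$, $\ u_i-R-1$, $\ (l_i+u_i)/2$ or $0$ for $i$ in $I_l$, $I_u$, $I_{lu}$ or $I_f$, respectively.

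If $|F_i(x^k)|$ is large, then $x_i^k-z_i$ has the sign opposite to $F_i(x^k)$ and is bounded away from zero. Thus, for all $i$ and $k$,
$$F_i(x^k)(x_i^k-z_i)\le C(1+|x_i^k|)-\kappa|F_i(x^k)|.\tag{6}$$
Monotonicity gives
$$\mu\|x^k-z\|^2+\kappa\|F(x^k)\|\le C(1+\|x^k\|).$$
So $\{x^k\}$ and $\{F(x^k)\}$ are bounded in both cases.

Where $F$ is bounded, the weight multiplies $h_i$ and $A_i$ by a bounded factor of at least one, and it replaces $B_i$ by a bounded number that is at least $B_i$. Hence the lower bounds of Lemma 2.1 and the proof of Lemma 2.2 remain valid along the iterates, with other constants.

Suppose that $\Psi_\infty>0$. In case (a), (4) keeps $\Delta(x^k)$ away from zero. In case (b), so does (3), because $A_iB_ih_i^2\ge\kappa h_i^6$ and $v$ is bounded. This contradicts Lemma 3.2 (c). Therefore $\Phi(x^k)\to0$.

By Lemma 2.1 (a), each accumulation point $(\bar x,\bar y)$ of $(x^k,F(x^k))$ satisfies $\bar y^T(x-\bar x)\ge0$ for all $x\in[l,u]$. For two such pairs we obtain
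$$\mu\|\bar x-\bar x'\|^2\le(\bar y-\bar y')^T(\bar x-\bar x')\le0.$$
The same holds if the second pair is $(x^*,0)$ for an interior solution $x^*$. This completes (a). □

For the original method, (6) may fail when $i\in I_{lu}$, because $h_i$ is then a bounded function. A growth condition can make up for this. Part of the proof is the usual rate argument from a Łojasiewicz inequality; see, e.g., [3].

**Theorem 4.2** *Let the box be arbitrary and $F$ be strongly monotone. Suppose that $\|F(x)\|/\ln(1/\mathrm{dist}(x))\to0$ as $\mathrm{dist}(x)\to0$, uniformly on bounded sets. Then the conclusions of Theorem 4.1 (a) hold for Algorithm 3.1.*

**Proof.** Inequality (6) still holds for $i\notin I_{lu}$. Define $z^k$ by $z_i^k:=x_i^k$ for $i\in I_{lu}$ and $z^k_i:=z_i$ otherwise. By Lemma 2.3, $F_i(z^k)$ is bounded for $i\notin I_{lu}$. Strong monotonicity applied to $x^k$ and $z^k$ now shows that $\{x^k\}$ is bounded, and so is $\{F_i(x^k)\}$ for $i\notin I_{lu}$.

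Let $i\in I_{lu}$ and $L_i:=u_i-l_i$, and suppose that $|F_i|=|F_i(x^k)|$ exceeds a large constant. By Lemma 2.3, $x_i^k$ is within $C/|F_i|$ of $l_i$ if $F_i<0$, and of $u_i$ if $F_i>0$. Since $0\le a-h(a,b)\le a^2/(2b)$ for $a,b>0$, it follows that
$$h_i=\begin{cases}-2L_i+O(1/|F_i|)&\text{if }F_i<0,\\ L_i+O(1/|F_i|)&\text{if }F_i>0.\end{cases}\tag{7}$$

Let $\mathcal C$ be the finite set of sums $\sum_{i\in I_{lu}}c_i$ with $c_i\in\{0,L_i^2/2,2L_i^2\}$. We compare $h_i^2/2$ with the value given by (7) if $|F_i|$ is large, and with $0$ otherwise. Together with (4), this gives
$$\min_{\zeta\in\mathcal C}|\Psi(x^k)-\zeta|\le C\sum_i\frac{h_i^2}{\sqrt{1+F_i^2}}\le C\sqrt{\Delta(x^k)}.\tag{8}$$

Assume that $\Psi_\infty>0$, and put $E_k:=\Psi(x^k)-\Psi_\infty>0$. Lemma 3.2 (b) and (4) imply $T_k\to\infty$. Lemma 3.2 (c) and (8) imply $\Psi_\infty\in\mathcal C$. Hence the left-hand side of (8) equals $E_k$ for large $k$. For large $k\in G$ we get $E_k-E_{k+1}\ge\kappa t_kE_k^2$ and thus $1/E_{k+1}\ge1/E_k+\kappa t_k$. Consequently,
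$$E_k=O(1/T_k).\tag{9}$$

On the other hand, Lemma 3.2 (a) and the growth condition yield $\|F(x^k)\|=o(T_k)$. Given any $N$, (4) therefore shows that $\Delta(x^k)\ge N/T_k^2$ for large $k$. Then
$$E_k\ge\sigma N\sum_{j\ge k}\frac{T_{j+1}-T_j}{T_j^2}\ge\frac{\sigma N}{T_k}$$
for large $k$, which contradicts (9).

So $\Phi(x^k)\to0$. By (7), $\{F(x^k)\}$ is bounded, and the last paragraph of the previous proof applies. □

## 5 Counterexamples

We begin with a mechanism that traps open sets of starting points. The variable $x_1$ ought to increase, but a small error in $x_2$, amplified by a singular derivative, pushes it down. The error decays so slowly that the push never ends.

**Lemma 5.1** *Let $n=2$, $l_1=0$, $u_2=\infty$, and let $J=[y_0,\bar y]$ with $l_2+\delta<y_0<\bar y$. Let $0<\nu\le\min\{\alpha,1-\alpha\}$. Let $q$ be concave and continuously differentiable on $J$ with*
$$q(\bar y)=0,\qquad q'>0,\qquad\gamma(q')^2<\nu.$$
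*Put $\psi:=\frac12\Phi_1^2$ and $H:=-\Phi_2$. Assume that, uniformly for $x_2\in J$ and small $x_1>0$,*
$$\psi\asymp1,\qquad\partial_1\psi=O(x_1^{\alpha+\nu-1}),\qquad\partial_2\psi=O(x_1^\nu),$$
$$H=q(x_2)+O(x_1^\alpha),\qquad\partial_2H=q'(x_2)+O(x_1^\alpha),\qquad-\partial_1H\asymp x_1^{\alpha-1}.$$
*Then there is an $\eta_0>0$ such that Algorithm 3.1 jams at $(0,\bar y)$ whenever $x_2^0\in J$ and $0<(x_1^0)^\nu\le\eta_0(\bar y-x_2^0)$.*

**Proof.** Write $z:=\bar y-x_2$. For a small $\eta>0$, consider
$$W:=\{x\mid x_2\in J,\ 0<x_1^\nu\le\eta z\}.$$
The constants below do not depend on $\eta$. On $W$ we have $\Psi\asymp1$. Hence $\tau_k\le\bar\tau<1$ and $\delta_k\ge\kappa$ at iterates in $W$. Index 1 is therefore active at its lower bound, and index 2 is inactive.

Concavity gives $q'(\bar y)z\le-q(x_2)\le q'(x_2)z$. Since $x_1^\alpha\le x_1^\nu\le\eta z$, the following hold on $W$ if $\eta$ is small:
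$$\partial_1\Psi\ge x_1^{\alpha-1}(\kappa z-Cx_1^\nu)\ge x_1^{\alpha+\nu-1}(\kappa/\eta-C)\ge1/\gamma,$$
$$-\gamma\,\partial_2\Psi=-\gamma qq'+O(\eta z)\in[\kappa z,\nu z],$$
$$d_2=\frac{-H+x_1\partial_1H}{\partial_2H}=-\frac q{q'}+O(\eta z)\in[\kappa z,(1+C\eta)z].$$
We also require $\bar\tau(1+C\eta)\le(1+\bar\tau)/2$. Every step from $W$, with stepsize $t$, then has the form
$$x_1^+=(1-t)x_1,\qquad z^+=(1-\theta t)z>0,\qquad\theta\ge\kappa.\tag{10}$$

In a gradient step, $\theta\le\nu$. As $(1-t)^\nu\le1-\nu t$, the ratio $x_1^\nu/z$ does not increase. A Newton step multiplies the ratio by at most $e^{Ct}$, and it decreases $\Psi$ by at least $\kappa t$ because of (S.4) or (5). Since $\Psi$ is bounded on $W$, all Newton steps taken from $W$ together multiply the ratio by at most a constant $C_1\ge1$.

With $\eta_0:=\eta/C_1$, the iterates stay in $W$ by induction. Since $\partial_1\Psi\ge1/\gamma$ on $W$, the algorithm does not stop, and Lemma 3.2 (b) shows that $T_k\to\infty$. By (10), $x^k\to(0,\bar y)$. □

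**Theorem 5.2** *Let $0<\alpha<1$, $0<m\le1$ and $F=\nabla f$ with*
$$f(x):=m\Big(\tfrac12x_1^2+\tfrac12(x_2-1)^2-x_1^\alpha x_2^{1-\alpha}\Big).$$
*This function is strongly convex on $[0,1]\times[0,\infty)$, and its minimizer $x^*$ over this box is an interior point. For the MCP on this box:*

(a) *If $\alpha<\frac12$ and $9\gamma m^2<\nu:=\min\{\alpha,1-2\alpha\}$, then there is an $\eta_0>0$ such that Algorithm 3.1 jams at $(0,1)$ whenever $\frac12\le x_2^0<1$ and $0<(x_1^0)^\nu\le\eta_0(1-x_2^0)$.*

(b) *If $\alpha\ge\frac12$, then it converges to $x^*$ from every starting point.*

(c) *If the bound $x_1\le1$ is deleted, then it converges to $x^*$ from every starting point, for every $\alpha$.*

**Proof.** The Cobb–Douglas term is concave, so $f$ is strongly convex on the nonnegative quadrant. We have
$$F_1=m\big(x_1-\alpha(x_2/x_1)^{1-\alpha}\big),\qquad F_2=m\big(x_2-1-(1-\alpha)(x_1/x_2)^\alpha\big).$$
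At every point of the coordinate axes, $f$ decreases if a suitable vanishing coordinate is increased. So $x^*>0$, and $F_2(x^*)=0$ gives $1<x_2^*<2$. Since $\alpha2^{1-\alpha}<1$, we have $F_1(1,x_2^*)>0$ and hence $x_1^*<1$. Statement (c) now follows from Theorem 4.1.

Let $x_2\in[\frac12,2]$ and $x_1\to0$. Then $-F_1\asymp x_1^{\alpha-1}$ and $h_1\to-2$, so $B_1\asymp x_1^{2-2\alpha}$ by Lemma 2.1 (c). Moreover, $\partial_1F_1\asymp x_1^{\alpha-2}$ and $-\partial_2F_1=-\partial_1F_2\asymp x_1^{\alpha-1}$. For $\psi=\frac12\Phi_1^2$ this yields
$$\psi\to2,\qquad-\partial_1\psi\asymp x_1^{-\alpha},\qquad\partial_2\psi=O(x_1^{1-\alpha}).\tag{11}$$

(a) Take $J:=[\frac12,1]$ and $q(y):=h(y,m(y-1))$. Note that $\delta<\frac12$ on this box. The function $q$ is concave with $q(1)=0$. By (1) and $\partial_ah\le b^2/a^2$, it satisfies $m\le q'\le3m$ on $J$. The conditions on $H=h(x_2,F_2)$ in Lemma 5.1 hold because $h$ is smooth with $1\le\partial_bh\le2$ at the relevant arguments. The conditions on $\psi$ follow from (11).

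(b) The iterates are bounded, because $F_2\ge m(x_2-2)$ for $x_2\ge1$. Along them, $F_2$ is bounded above by its formula and below by Lemma 2.1 (a).

Suppose that $\Psi_\infty>0$, and take a subsequence with $\Delta\to0$. By (4), $h_2\to0$ and $|F_1|\to\infty$. Hence $x_1/x_2\to0$, and $h_2\to0$ forces $x_2\to1$. Now (11) gives
$$\partial_1\Psi\le-\kappa x_1^{-\alpha}+o(x_1^{\alpha-1})\to-\infty,$$
which is incompatible with $\Delta\to0$.

Thus $\Phi(x^k)\to0$. Then $F_1(x^k)$ is bounded, since $F_1\to-\infty$ would imply $h_1\to-2$. We conclude as in Theorem 4.1. □

The example in the introduction has $\alpha=\frac13$ and $m=\frac16$, and the implementation in [11] uses $\gamma=1$.

The next theorem gives two further examples. In the first, the starting point need not be near the boundary. The second shows that the $P_0$-condition of [11] cannot replace monotonicity in Section 4, even if $F$ is continuous up to the boundary.

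**Theorem 5.3** *Let $\delta<\frac12$, $\ 0<m\le1$ and $18\gamma m^2<1$.*

(a) *The mapping $F(x):=\big(2/\delta-1/x_1,\ m(x_2-\sqrt{x_1})\big)$ is strongly monotone on $(0,1)\times\mathbb R$ and has a zero there. For some $Z_0$, Algorithm 3.1 jams at the origin from every point of $(0,1-\delta)\times(-\infty,-Z_0]$.*

(b) *The mapping $F(x):=\big(x_1-1,\ m(x_2-1-\sqrt{x_1})\big)$ has $P$-matrix Jacobians on $(0,\infty)^2$ and vanishes at $(1,2)$. Algorithm 3.1 jams at $(0,1)$ from a nonempty open set of starting points.*

**Proof.** For (b), the Jacobian is triangular with positive diagonal, and $\psi$ is smooth and positive near $x_1=0$. Apply Lemma 5.1 with $\alpha=\nu=\frac12$ and with $J,q$ as in the previous proof.

For (a), Young's inequality gives $y^TF'(x)y\ge\frac78y_1^2+\frac m2y_2^2$, and $F$ vanishes at $(\delta/2,\sqrt{\delta/2})$. The function $\psi$ depends only on $x_1$, tends to $2$ as $x_1\to0$, and has a bounded derivative by Lemma 2.1. So Lemma 5.1 applies with $\alpha=\nu=\frac12$, $q(y)=my$ and $J=[-Z,0]$, for any $Z>0$.

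Fix a large $Z$, and consider an iterate with $z:=-x_2\ge Z$ and $x_1<1-\delta$. Then $\delta_k=\delta$, $\tau_k=\tau$ and $\partial_1\Psi\ge1/\gamma$. If $x_1\le\delta$, then $d_1=-x_1$. Otherwise $F_1\ge1/\delta$, and
$$d_1=-h_1/(A_1+B_1x_1^{-2})\in[-C,-\kappa].$$
In both cases $d_2=z+O(1)$ and $-\gamma\partial_2\Psi=\gamma m^2z+O(1)$. Hence each possible step satisfies
$$x_1^+\le e^{-\kappa t}x_1,\qquad e^{-Ct}z\le z^+\le e^{-\kappa t}z.$$
In particular, $x_1z^{-\kappa/C}$ does not increase.

This phase must end. Otherwise $\sum t_k<\infty$, contrary to Lemma 3.2 (b). It ends at a point with $e^{-C}Z\le z<Z$ and $x_1\le(Z/Z_0)^{\kappa/C}$. For large $Z_0$, Lemma 5.1 applies to this point. □

For the two remaining results we prescribe the iterates first and fit a convex function afterwards. This order of construction is used, for other methods, in [5, 10].

**Lemma 5.4** *Let $[l_1,u_1]=[0,2]$. Allow $h_1$ to be any continuously differentiable function on $(0,2)\times\mathbb R$ with a finite limit $-L<0$ as $(a,b)\to(0,-\infty)$. Let $F^0=\nabla f^0$, where $f^0\in C^\infty((l,u))$ is strongly convex and $F_1^0(x)\to-\infty$ uniformly as $x_1\to0$.*

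*Let $x^k\in(l,u)$ converge to a point $\bar x$ with $\bar x_1=0$. Let $g^k\in\mathbb R^n$ satisfy $g_1^k=1$ and $g_i^k\to0$ for $i\ge2$. Form $\Phi,\Psi$ from $F^0$, let $\tau_k,v^k,w^k$ be the corresponding values at $x^k$, and put $s^k:=[x^k-\gamma g^k]_+-x^k$. Suppose that $\|\Phi(x^k)\|\to L$ and that, for some $\mu>0$ and all large $k$,*

(i) *$x^{k+1}=x^k+\tau_ks^k$,*

(ii) *$\Psi(x^{k+1})\le\Psi(x^k)+\sigma\tau_k(g^k)^Ts^k$,*

(iii) *$(v^k)^T(g^k-w^k)>\mu\|v^k\|^2$.*

*Then, for each $\varepsilon>0$, there is a strongly convex $f\in C^\infty((l,u))$ whose gradient $F$ satisfies $\|F-F^0\|\le\varepsilon$ everywhere and equals $F^0$ outside the $\varepsilon$-ball around $\bar x$, such that Algorithm 3.1 for $F$ generates a tail of $\{x^k\}$. In particular, it jams at $\bar x$.*

**Proof.** Decrease $\mu$ so that $\nabla^2f^0\succeq\mu I$. For large $k$, put $y:=g^k-w^k-\mu v^k$ and
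$$M_k:=\mu I+\frac{yy^T}{y^Tv^k},\qquad N_k:=M_k-\nabla^2f^0(x^k).$$
By (iii), $M_k\succeq\mu I$ and $M_kv^k=g^k-w^k$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $\eta_k,\varepsilon_k\in(0,1)$, define
$$\chi_k(x):=\chi\Big(\eta_k\ln\frac{\|x-x^k\|}{\varepsilon_k}\Big),\qquad f_k(x):=\tfrac12\chi_k(x)(x-x^k)^TN_k(x-x^k),$$
with $\chi_k(x^k):=1$. The derivative of $\chi_k$ of order $j=1,2$ is $O(\eta_k\|x-x^k\|^{-j})$. Therefore
$$\nabla f_k=O(\varepsilon_k\|N_k\|),\qquad\nabla^2f_k=\chi_kN_k+O(\eta_k\|N_k\|).$$
The matrix $\nabla^2f^0(x^k)+\chi_kN_k$ is a convex combination of two matrices $\succeq\mu I$. For small $\eta_k$ and $\varepsilon_k$ we thus have $\nabla^2(f^0+f_k)\succeq\frac\mu2I$ and $\|\nabla f_k\|\le\varepsilon$.

By (i), the points $x^k$ are eventually distinct. We may therefore take the supports of the $f_k$, for $k\ge k_1$, to be disjoint, locally finite in $(l,u)$ and contained in the $\varepsilon$-ball around $\bar x$. Put $f:=f^0+\sum_{k\ge k_1}f_k$. Then $F(x^k)=F^0(x^k)$ and $F'(x^k)=M_k$. By (2), the new merit function has gradient $g^k$ at $x^k$.

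It remains to exclude Newton steps for large $k$. Index 1 is active, so $d_1^k=-x_1^k$. At strictly feasible trial points in (S.4), we therefore have $x_1\to0$, $F_1\to-\infty$ and $|\Phi_1|\to L$. Since $\|\Phi(x^k)\|\to L$ and $\omega<1$, these points are rejected.

The direction $s$ from (S.5) satisfies $-(g^k)^Ts\le x_1^k+o(1)\|s\|$, whereas (5) demands $-(g^k)^Ts\ge\kappa(1+\|s\|)$. So it is rejected too. By (i) and (ii), the gradient step leads to $x^{k+1}$. □

We can now show that Theorem 4.2 is sharp.

**Theorem 5.5** *Fix any admissible parameters for the box $[0,2]\times\mathbb R\times[0,\infty)$. There is a $K>0$ with the following property. For every $\varepsilon>0$ there is a strongly convex $C^\infty$ function on the open box whose gradient $F$ satisfies*
$$\|F(x)-(\ln x_1,\ x_2,\ K+x_3)\|\le\varepsilon,$$
*with zero difference near the solution $(1,0,0)$, such that Algorithm 3.1 jams at the origin from some starting point.*

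**Proof.** The mapping $F^0(x):=(\ln x_1,x_2,K+x_3)$ is the gradient of a strongly convex function on the open box, and $L=4$. With constants $K,D>0$ to be chosen, define
$$x^k:=\Big((1-\tau)^k,\ (-1)^k\frac Dk,\ \sqrt{\frac Kk}\Big),\qquad g_1^k:=1,\qquad g_i^k:=\frac{x_i^k-x_i^{k+1}}{\tau\gamma}\quad(i=2,3).$$
Then $\|\Phi(x^k)\|\to4$, so $\tau_k=\tau$ for large $k$. Since $g_3^k=O(k^{-3/2})$, we eventually have $s^k=(-x_1^k,-\gamma g_2^k,-\gamma g_3^k)$. Hence (i) holds, and
$$-k^2\sigma\tau(g^k)^Ts^k\to\frac{4\sigma D^2}{\tau\gamma}.$$

Consider the first component. We have $F_1^0(x^k)=k\ln(1-\tau)$, and Lemma 2.1 gives $|h_1|\le4$, $A_1\le3$ and $B_1\le8/b^2$. So there is a $C_0$, depending only on $\tau$, such that
$$|v_1^k(g_1^k-w_1^k)|\le\frac{C_0}{k^2},\qquad\tfrac12\big|\Phi_1(x^{k+1})^2-\Phi_1(x^k)^2\big|\le\frac{C_0}{k^2}.$$
Also $v_1^k=O(k^{-2})$.

For the second component, $w_2^k=0$, $v_2^k=x_2^k$, and $|x_2^k|$ decreases.

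For the third, (1) yields $0\le w_3^k\le x_3^k$ and $0\le v_3^k\le(x_3^k)^3/K^2$. As $g_3^k>0$, it follows that $v_3^k(g_3^k-w_3^k)\ge-1/k^2$. Moreover, the derivative of $\frac12h(x_3,K+x_3)^2$ is $x_3+O(x_3^2)$.

Altogether, $k^2\|v^k\|^2\to D^2$ and
$$\liminf_k\,k^2(v^k)^T(g^k-w^k)\ge\frac{2D^2}{\tau\gamma}-C_0-1,$$
$$\liminf_k\,k^2\big(\Psi(x^k)-\Psi(x^{k+1})\big)\ge\frac K2-C_0.$$
Choose $D$ so that the first lower bound is positive, which gives (iii). Then choose $K$ so that the second exceeds $4\sigma D^2/(\tau\gamma)$, which gives (ii). Apply Lemma 5.4 with $\min\{\varepsilon,\frac12\}$. □

It is remarked in [11] that other functions could take the place of the Fischer–Burmeister function. Our last result rules out a large class of them as a remedy. It covers, for instance, the nested versions of the functions from [12].

**Theorem 5.6** *Let $h_1:[0,2]\times\mathbb R\to\mathbb R$ be globally Lipschitz, nondecreasing in its second argument and continuously differentiable on $(0,2)\times\mathbb R$. Suppose that it vanishes exactly on*
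$$(\{0\}\times[0,\infty))\cup([0,2]\times\{0\})\cup(\{2\}\times(-\infty,0]).$$
*Use Algorithm 3.1 on $[0,2]\times\mathbb R$ with this $h_1$ and any admissible parameters. Then there is a strongly convex $C^\infty$ function on the open box, with minimizer $(1,0)$, for whose gradient the algorithm jams from some starting point.*

**Proof.** For $b<0$ we have $h_1(2,b)=0$, so Lipschitz continuity makes $h_1$ bounded on $[0,2]\times(-\infty,0]$. By monotonicity, $h_1(0,b)$ has a finite limit $-L<0$ as $b\to-\infty$. This is also the limit as $(a,b)\to(0,-\infty)$.

Put $m:=\sqrt{2/\gamma}$, $\xi_0:=\frac12$ and $b_{-1}:=0$. Given $\xi_k$, choose $b_k\le b_{k-1}-2$ such that
$$|h_1(0,b_k)+L|\le\xi_k,\qquad0\le\partial_bh_1(\xi_k,b_k)\le\xi_k.$$
This is possible because $h_1(\xi_k,\cdot)$ is monotone and bounded on $(-\infty,0]$. Then set
$$y_k:=\xi_k^{1/4},\qquad\tau_k:=\max\Big\{\tau,\,1-\sqrt{h_1(\xi_k,b_k)^2+m^2y_k^2}\Big\},\qquad\xi_{k+1}:=(1-\tau_k)\xi_k.$$
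The $\xi_k$ decrease to zero. All difference quotients of the data $(1,0)$ and $(\xi_k,b_k)$ exceed one. Hence there is a function $b\in C^\infty((0,2))$ with $b'\ge1$, $b(1)=0$ and $b(\xi_k)=b_k$.

We apply Lemma 5.4 to
$$F^0(x):=(b(x_1),mx_2),\qquad x^k:=(\xi_k,y_k),\qquad g^k:=\Big(1,\frac{(1-\theta_k)y_k}{\tau_k\gamma}\Big),$$
where $\theta_k:=(1-\tau_k)^{1/4}$. Then $\|\Phi(x^k)\|\to L$, and (i) holds for large $k$. Using $\tau_k/4\le1-\theta_k\le\tau_k$ and $\xi_k=y_k^4$, we obtain
$$-\tau_k(g^k)^Ts^k\le\frac{(1-\theta_k)y_k^2}\gamma+y_k^4,\qquad\Psi(x^k)-\Psi(x^{k+1})=\frac{(1-\theta_k^2)y_k^2}\gamma+O(y_k^4).$$
Since $\sigma<1$ and $1-\theta_k\ge\tau/4$, (ii) follows. Finally, $v^k=(O(y_k^4),my_k)$, $\ w^k=(O(1),0)$ and $g_2^k\ge y_k/(4\gamma)$, which gives (iii). Take $\varepsilon=\frac12$. □

## 6 Concluding Remarks

Strictly feasible iterates ensure that $F$ can be evaluated, but they can still converge to a singularity. For strongly monotone problems, Algorithm 3.1 can fail only if some variable has two finite bounds and $F$ is not $o(\ln(1/\mathrm{dist}))$ on bounded sets. Logarithmic growth is already enough for failure, and the weight $\sqrt{1+F_i^2}$ removes the difficulty on every box.

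The mapping in Theorem 5.5 has a rapidly varying Jacobian. We do not know the critical growth among mappings given by elementary formulas. Within the family of Theorem 5.2, jamming at $(0,1)$ occurs for small $m$ exactly when $|F_1|$ grows faster than $x_1^{-1/2}$ there.
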